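\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Controllability without parabolicity]{Controllability of degenerate systems with heat, Schr\"odinger and non-diffusive components}
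\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the null controllability of systems of degenerate equations on an interval, with constant diffusion, coupling and control matrices. The diffusion matrix only has to make the system well posed in $L^2$, so it may be singular or have purely imaginary eigenvalues. The criterion consists of Kalman's rank condition at each frequency, a second rank condition at infinite frequency and, for a singular diffusion matrix, a uniform lower bound on the time that points spend in the control set. Under this last condition we also determine all null-controllable initial data. The control set is a space-time set of positive measure. If there is a nonzero imaginary eigenvalue, we assume that this set contains a product of sets of positive measure, or that the spectrum has the asymptotic form found for the coefficients $x^\alpha$, $0<\alpha<2$. An example shows that this assumption cannot be dropped.
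\end{abstract}

\maketitle

\section{Introduction and Main results}

This paper deals with the control system
\begin{equation}\label{syst}
\begin{cases}
\partial_tY=(\D\M+A)Y+Bv\one_{\cO}&\text{in }Q=(0,T)\times(0,1),\\
\mathbf CY=0&\text{on }(0,T)\times\{0,1\},\\
Y(0,\cdot)=Y_0&\text{in }(0,1),
\end{cases}
\end{equation}
where $\M u=(au_x)_x$ and $\cO\subset Q$ is a measurable set of positive measure. The matrices $\D,A\in\C^{n\times n}$ and $B\in\C^{n\times m}$ are constant. Functions are complex valued; for real matrices and data, real controls are obtained by taking real parts. We make two standing assumptions.
\begin{itemize}
\item The coefficient $a\in\mathcal C([0,1])\cap\mathcal C^1((0,1])$ vanishes at $0$ and, for some $K\in[0,2)$,
\begin{equation}\label{Ha}
a(x)>0,\qquad xa'(x)\le Ka(x)\qquad(0<x\le1).
\end{equation}
The condition $\mathbf CY=0$ stands for $Y(t,0)=Y(t,1)=0$ if $K<1$ (weak degeneracy), and for $(aY_x)(t,0)=Y(t,1)=0$ if $K\ge1$ (strong degeneracy).
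\item The diffusion matrix satisfies
\begin{equation}\label{HD}
\sup_{t\ge0}\|e^{-t\D}\|<\infty .
\end{equation}
In other words, its eigenvalues have nonnegative real parts, and those on the imaginary axis are semisimple. The other Jordan blocks are arbitrary.
\end{itemize}
Condition \eqref{HD} is necessary and sufficient for \eqref{syst} to be well posed in $L^2(0,1)^n$; see Section~\ref{sec:wp}. We put $L=-\M$. Its eigenvalues are denoted by $0<\lambda_1<\lambda_2<\cdots$, and $(w_j)$ is an associated real orthonormal basis.

A datum $Y_0\in L^2(0,1)^n$ is \emph{null controllable} if $Y(T)=0$ for some $v\in L^2(Q)^m$. The system is null controllable if every datum is. We write $[A|B]=(B|AB|\cdots|A^{n-1}B)$.

For uniformly parabolic systems controlled on an open cylinder, Ammar-Khodja et al.\ \cite{ABDG} proved that null controllability is equivalent to $\rank[\lambda_j\D-A|B]=n$ for all $j$, when $\D$ is diagonalizable. Jordan blocks of size at most four were treated in \cite{FGT}, and Lissy and Zuazua \cite{LZ} removed the bound on their size. Following \cite{FWYZ}, Chen and Le Balc'h \cite{CL} recently obtained the same criterion for bounded controls on any space-time set of positive measure. Time-dependent matrices are considered in \cite{ALL}. For degenerate systems, the diagonalizable case was studied in \cite{FM,AFM1}. Our starting point is the theorem of Ait Ben Hassi, Fadili and Maniar \cite{AFM}, which gives the criterion for \eqref{syst} when $\D$ is coercive and $\cO=(0,T)\times\omega$ with $\omega$ open.

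All these spectral criteria require the eigenvalues of $\D$ to have positive real parts. A nonzero imaginary eigenvalue produces a Schr\"odinger component, and the eigenvalue $0$ produces an ordinary differential equation. Such components have been treated for particular structures. Cascades of Schr\"odinger equations with a common principal part appear in \cite{Al}. Some heat--ODE systems are controlled from moving regions in \cite{CRZ,CZZ}. For the heat equation with memory, Wang, Zhang and Zuazua \cite{WZZ} found the sharp condition on a moving region, and it is the one in (iii) below. For the related class of parabolic-transport systems on the circle, rank conditions and losses of regularity were obtained in \cite{BKL,KL}.

Here we treat every matrix satisfying \eqref{HD}. Let $\cB$ be the set of real $\beta$ such that $i\beta$ is an eigenvalue of $\D$, and let $P_\beta$ be the corresponding spectral projection. Put $\cO_x=\{t:(t,x)\in\cO\}$. We call a set $\cO$ of positive measure \emph{admissible} if at least one of the following holds:
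\begin{enumerate}
\item[(a)] $\cB\subset\{0\}$;
\item[(b)] $\cO$ contains a product $E\times\omega$ of measurable sets of positive measure;
\item[(c)] $\lambda_j=(\kappa j+\kappa')^2+O(1)$ for some $\kappa>0$ and $\kappa'\in\R$.
\end{enumerate}
Thus cylinders are always admissible. If $a=x^\alpha$ with $K=\alpha\in(0,2)$, then the $\sqrt{\lambda_j}$ are proportional to the zeros of a Bessel function \cite{Gu,CMV}. McMahon's expansion then gives (c), so every set of positive measure is admissible.

\begin{theorem}\label{main}
Assume \eqref{Ha} and \eqref{HD}, and let $\cO$ be admissible. System \eqref{syst} is null controllable if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] $\rank[\lambda_j\D-A|B]=n$ for every $j\ge1$;
\item[(ii)] $\rank[P_\beta AP_\beta|P_\beta B]=\rank P_\beta$ for every $\beta\in\cB$;
\item[(iii)] $\det\D\ne0$, or $\essinf_{x\in(0,1)}|\cO_x|>0$.
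\end{enumerate}
\end{theorem}

For coercive $\D$, admissibility, (ii) and (iii) are automatic, so the theorem contains the main result of \cite{AFM}. Admissibility cannot be omitted, even for one equation (Proposition~\ref{counter}).

We can also describe what happens when (i) or (ii) fails. For small $\eps$, let $P_\beta(\eps)$ be the spectral projection of $\D-\eps A$ associated with its eigenvalues near $i\beta$, and set
\begin{equation}\label{defK}
A_\beta(\eps)=\big(A-\eps^{-1}(\D-i\beta)\big)P_\beta(\eps),\qquad
\cK_\beta(\eps)=[A_\beta(\eps)|P_\beta(\eps)B].
\end{equation}
The values of these matrices at $\eps=1/\lambda_j$ are defined for $j\ge J$, with $J$ large, and are written $P_{\beta,j}$, $A_{\beta,j}$, $\cK_{\beta,j}$. The Moore--Penrose inverse is denoted by $\dagger$.

\begin{theorem}\label{data}
Assume \eqref{Ha} and \eqref{HD}, and let $\cO$ be an admissible set satisfying \emph{(iii)}. A datum $Y_0=\sum_jY_{0,j}w_j\in L^2(0,1)^n$ is null controllable if and only if
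\begin{equation}\label{cond}
Y_{0,j}\in\ran[\lambda_j\D-A|B]\quad(j\ge1)\qquad\text{and}\qquad
\sum_{\beta\in\cB}\sum_{j\ge J}|\cK_{\beta,j}^\dagger P_{\beta,j}Y_{0,j}|^2<\infty .
\end{equation}
\end{theorem}

Neither $T$ nor $\cO$ occurs in \eqref{cond}. So a control on such a set $\cO$ steers to zero the same data as a control on all of $Q$.

\begin{corollary}\label{loss}
In the setting of Theorem~\ref{data}, assume \emph{(i)}. There is an integer $\sigma\ge0$, depending only on $\D$, $A$ and $B$, with the following property: for $s\ge0$, all data in $D(L^s)^n$ are null controllable if and only if $s\ge\sigma$. Moreover, $\sigma=0$ if and only if \emph{(ii)} holds.
\end{corollary}

As an example, take
\[
\partial_ty_1=\M y_1+v\one_\cO,\qquad \partial_ty_2=i\M y_2+y_1 .
\]
Here (i) and (iii) hold and (ii) fails. For $\xi\in\C^2$ one finds $P_1(\eps)\xi=(0,\xi_2+\eps\xi_1/(1-i))$ and $A_1(\eps)=0$, so $|\cK_{1,j}^\dagger P_{1,j}\xi|=|\xi_1+(1-i)\lambda_j\xi_2|$. For admissible $\cO$, the null-controllable data therefore form exactly the space $L^2(0,1)\times D(L)$.

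As in \cite{ABDG,FGT,AFM}, we reduce the problem to a scalar equation of order $2n$ in space. In place of Carleman estimates, we split its solutions into a parabolic part and undamped parts, in the spirit of \cite{LeZu,BKL}. The parabolic part is handled by known methods. The main work is to separate the undamped parts on a measurable set, although their time frequencies may coincide, and to prove unique continuation for the sum. The argument uses compactness. It gives $L^2$ controls and no explicit bound on their cost.

Section~\ref{sec:wp} covers wellposedness and the spectral splitting. Section~\ref{sec:one} collects estimates for $L$, and Section~\ref{sec:aux} treats the scalar equation of order $2n$. The main results are proved in Section~\ref{sec:proof}. Section~\ref{sec:last} contains the counterexample and an extension to the Laplacian in any dimension, with a resolvent estimate in place of (b) and (c).

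\section{Wellposedness of the problem}\label{sec:wp}

We write $H=L^2(0,1)$, with norm $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that need not be the same at each occurrence.

Let $H^1_a$ be the space of $u\in H$ that are locally absolutely continuous on $(0,1]$ and satisfy $\sqrt a\,u'\in H$ and $u(1)=0$, together with $u(0)=0$ if $K<1$. Then $L$ is the self-adjoint operator associated with the form $\int_0^1a|u'|^2$ on $H^1_a$. By \eqref{Ha},
\begin{equation}\label{alow}
a(x)\ge a(1)x^K\ge a(1)x^2 .
\end{equation}
We have $|u(x)|^2\le\|\sqrt a\,u'\|^2\int_x^1a^{-1}$, and the last factor is integrable by \eqref{alow}. Ascoli's theorem and dominated convergence show that $H^1_a$ is compactly embedded in $H$. Hence $L$ is positive with compact resolvent. Its eigenvalues are simple because of the condition at $x=1$.

Put $M_j=A-\lambda_j\D$. The operator $\D\M+A$ acts as $\sum Y_jw_j\mapsto\sum M_jY_jw_j$, and we give it its maximal domain in $H^n$.

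\begin{proposition}
The operator $\D\M+A$ generates a $C_0$-semigroup $S(t)$ on $H^n$ if and only if \eqref{HD} holds.
\end{proposition}

\begin{proof}
The operator is block diagonal, so it is a generator if and only if $\|e^{tM_j}\|$ is bounded for $j\ge1$ and $0\le t\le1$. By Duhamel's formula and Gronwall's lemma, this property does not depend on $A$. For $A=0$ it is \eqref{HD}, since $\lambda_j\to\infty$.
\end{proof}

Solutions of \eqref{syst} are understood as mild solutions in $\mathcal C([0,T];H^n)$.

The projection $P_\beta(\eps)$ is a Cauchy integral of the resolvent over a fixed small circle around $i\beta$. It is therefore holomorphic near $\eps=0$, with constant rank $n_\beta$. Since $i\beta$ is semisimple, $(\D-i\beta)P_\beta=0$, and $A_\beta(\eps)$ is holomorphic at $0$ too. Its value there is $AP_\beta-(\D-i\beta)P_\beta'(0)$. As $A_\beta(\eps)=P_\beta(\eps)A_\beta(\eps)$, we get
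\begin{equation}\label{A0}
A_\beta(0)=P_\beta AP_\beta .
\end{equation}
Put $\cK_j=[M_j|B]$; this matrix has the same range as $[\lambda_j\D-A|B]$. For $j\ge J$, \eqref{defK} gives $A_{\beta,j}=(M_j+i\beta\lambda_j)P_{\beta,j}$. Consequently
\begin{equation}\label{split}
e^{tM_j}P_{\beta,j}=e^{-i\beta\lambda_jt}e^{tA_{\beta,j}}P_{\beta,j},\qquad
\ran\cK_{\beta,j}=P_{\beta,j}\ran\cK_j .
\end{equation}

Let $P_{+,j}=I-\sum_\beta P_{\beta,j}$ for $j\ge J$, and $P_{+,j}=I$ for $j<J$. Let $p_j$ be the characteristic polynomial of $M_j^*$ on $\ran P_{+,j}^*$, and $q_{\beta,j}$ that of $A_{\beta,j}^*$ on $\ran P_{\beta,j}^*$. By continuity of the spectrum, we can fix $J$ so that the following holds for $j\ge J$.
\begin{itemize}
\item The roots of $p_j$, divided by $\lambda_j$, lie in a fixed compact subset of $\{\re\mu<0\}$.
\item The roots of $q_{\beta,j}$ are bounded, and $q_{\beta,j}$ tends to a monic polynomial $q_\beta$ as $j\to\infty$.
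\item The polynomials $p_j(\mu)$ and $q_{\beta,j}(\mu-i\beta\lambda_j)$, $\beta\in\cB$, are pairwise coprime. Their product is $\det(\mu-M_j^*)$.
\end{itemize}

\section{Spectral estimates for one equation}\label{sec:one}

Set $k_j=\sqrt{\lambda_j}$ and $y=y(x)=\int_x^1a^{-1/2}$. In this variable $\M=\partial_y^2+b\,\partial_y$, where $b=\frac12\partial_y\log a$ is continuous away from $x=0$. The first lemma uses the multiplier of the degenerate wave equation \cite{ACL}.

\begin{lemma}\label{wkb}
We have $k_{j+1}-k_j\ge c$. For a suitable choice of the signs of the $w_j$, there are $r_j\in[c,C]$ such that, uniformly on each interval $[\delta,1]$ with $\delta>0$,
\begin{equation}\label{asym}
k_j^{-1}\partial_yw_j+iw_j=r_j\,a^{-1/4}\big(e^{ik_jy}+o(1)\big)\qquad(j\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be a real combination of $w_j$ and $w_{j+1}$ with $\|u\|=1$. Put $\lambda=\int_0^1au'^2$ and $f=(L-\lambda)u$. Then
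\[
\big(x(au'^2+\lambda u^2)\big)'=(a-xa')u'^2+\lambda u^2-2xu'f .
\]
Integrate over $(\eps,1)$, drop the boundary term at $\eps$, which has the right sign, and let $\eps\to0$. With \eqref{Ha} and \eqref{alow} we find
\begin{equation}\label{mult}
a(1)u'(1)^2\ge(2-K)\lambda-2a(1)^{-1/2}\sqrt\lambda\,\|f\| .
\end{equation}
Choose $u$ with $u'(1)=0$. As $\lambda\ge\lambda_j$ and $\|f\|\le\lambda_{j+1}-\lambda_j$, we get $k_{j+1}^2-k_j^2\ge ck_j$. This proves the gap.

Now let $Z=a^{1/4}(k_j^{-1}\partial_yw_j+iw_j)e^{-ik_jy}$, and let $r_j$ be its value at $y=0$. This value is real, and \eqref{mult} with $u=w_j$ allows us to assume $r_j\ge c$. The eigenvalue equation reads
\[
\partial_yZ=-\tfrac12\,b\,e^{-2ik_jy}\,\overline Z .
\]
Gronwall's lemma gives $|Z|+|\partial_yZ|\le C_\delta r_j$ for $x\ge\delta$. On the same range, $\int_0^yb(s)e^{-2ik_js}ds\to0$ uniformly, by the Riemann--Lebesgue lemma. An integration by parts yields $Z=r_j(1+o(1))$, which is \eqref{asym}. Finally, $\int_{1/2}^1w_j^2\le1$ implies $r_j\le C$.
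\end{proof}

We recall a classical form of the two-constants theorem.

\begin{lemma}\label{two}
Let $U\subset\C$ be a bounded domain, $I\subset U$ a compact segment, $V\subset U$ a compact set, and $\rho>0$. There are $C$ and $\theta\in(0,1)$ such that
\[
\sup_V|\Phi|\le C\|\Phi\|_{L^2(e)}^\theta\|\Phi\|_{L^2(U)}^{1-\theta}
\]
for every holomorphic $\Phi\in L^2(U)$ and every measurable $e\subset I$ of length at least $\rho$.
\end{lemma}

\begin{proof}
On compact subsets of $U$ we have $|\Phi|\le C\|\Phi\|_{L^2(U)}$. On a subset $e'$ of $e$ of length at least $\rho/2$ we have $|\Phi|\le2\rho^{-1/2}\|\Phi\|_{L^2(e)}$. Cover $I$ by finitely many segments, each the middle half of a diameter of a closed disc in $U$. One of them contains a fixed fraction of $e'$. In a corresponding half-disc, this part of $e'$ has harmonic measure at least $c$ at the points of a fixed smaller disc. Subharmonicity of $\log|\Phi|$ gives the estimate on that disc, and the three-circle theorem carries it to $V$.
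\end{proof}

Next comes a spectral inequality of Lebeau--Robbiano type \cite{LR}. For $a=x^\alpha$, see \cite{BPS}. The use of planar complex analysis for such inequalities goes back to \cite{AE}.

\begin{proposition}\label{spec}
For each $\rho\in(0,1]$ there is $C$ such that
\[
\|u\|\le Ce^{C\sqrt\Lambda}\|u\|_{L^2(\omega)}
\]
for all $\Lambda\ge0$, all $u=\sum_{\lambda_j\le\Lambda}c_jw_j$, and all measurable $\omega\subset(0,1)$ with $|\omega|\ge\rho$.
\end{proposition}

\begin{proof}
We may assume that $u$ is real and $\|u\|=1$. With $\delta=\rho/4$, we replace $\omega$ by $\omega\cap[\delta,1-\delta]$, which has measure at least $\rho/2$. On the rectangle $U=\{y+is:0<y<y(\delta/2),\ |s|<2\}$ define
\[
W=\sum c_jk_j^{-1}\sinh(k_js)\,w_j,\qquad \Phi=W_y-iW_s .
\]
Then $W_{ss}+W_{yy}+bW_y=0$, so $\bar\partial\Phi=g\Phi$ for some $g$ with $|g|\le C$. The Cauchy transform $h$ of $g\one_U$ satisfies $|h|\le C$, and $e^{-h}\Phi$ is holomorphic. By Lemma~\ref{wkb}, $|\Phi|\le Ce^{C\sqrt\Lambda}$ on $U$. Also $\Phi=-iu$ for $s=0$. Let $\Psi(s)$ be the value of $\Phi$ at $y(1/2)+is$. Lemma~\ref{two} gives
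\[
\sup_{-1\le s\le1}|\Psi(s)|\le Ce^{C\sqrt\Lambda}\|u\|_{L^2(\omega)}^\theta .
\]
On the other hand,
\[
\Psi(s)=\tfrac12\sum c_j\big(\bar\zeta_je^{k_js}-\zeta_je^{-k_js}\big),
\]
where $\zeta_j$ is the left side of \eqref{asym} at $x=1/2$. No $\zeta_j$ vanishes, so $c\le|\zeta_j|\le C$. Thus $\Psi$ is entire, and it is bounded by $Ce^{C\sqrt\Lambda}$ on any fixed disc. The frequencies $\pm k_j$ are uniformly separated. By Ingham's inequality \cite{In}, there is a fixed $R$ with $\int_{-R}^R|\Psi(i\tau)|^2d\tau\ge c\sum c_j^2=c$. A second application of Lemma~\ref{two} yields $1\le Ce^{C\sqrt\Lambda}\|u\|_{L^2(\omega)}^{\theta'}$ with a fixed $\theta'>0$.
\end{proof}

\section{Some auxiliary results}\label{sec:aux}

The components of the adjoint state, after time reversal, solve the scalar equation
\[
\det(\partial_t+\D^*L-A^*)\phi=0 .
\]
We now estimate the solutions of this equation. No rank condition is used in this section.

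\begin{lemma}\label{ode}
Let $q$ be a monic polynomial of degree at most $n$, with roots in $\{|\mu|\le R\}$. For a solution of $q(\partial_t)g=0$, put $[g]^2=\sum_{l<\deg q}|g^{(l)}(0)|^2$. Then
\[
|g^{(l)}(\zeta)|\le C^{l+1}e^{C|\zeta|}[g]\quad(l\ge0,\ \zeta\in\C),\qquad [g]\le C\|g\|_{L^2(e)}
\]
for every $e\subset[0,T]$ with $|e|\ge\rho>0$. The constant depends only on $n$, $R$, $T$ and $\rho$.
\end{lemma}

\begin{proof}
The companion matrix of $q$ is bounded, which gives the first estimate. Cauchy's inequalities and Lemma~\ref{two} then give $[g]\le C\|g\|_{L^2(e)}^\theta[g]^{1-\theta}$.
\end{proof}

For $\beta\in\cB$, let $\cG_\beta$ be the Hilbert space of series
\[
\phi_\beta=\sum_{j\ge J}e^{i\beta\lambda_jt}g_j(t)w_j(x),\qquad q_{\beta,j}(\partial_t)g_j=0,\qquad
\|\phi_\beta\|_{\cG_\beta}^2=\sum_j[g_j]^2<\infty .
\]
By Lemma~\ref{ode}, $\|\phi_\beta(t)\|\le Ce^{C|t|}\|\phi_\beta\|_{\cG_\beta}$, and time translations are bounded on $\cG_\beta$.

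Let $\cP$ be the Hilbert space of series $\phi_+=\sum_{j\ge1}f_j(t)w_j(x)$, $t\ge0$, with $p_j(\partial_t)f_j=0$ and finite norm $N(0)$, where
\[
F_j=\big(\lambda_j^{-l}f_j^{(l)}\big)_{0\le l<\deg p_j},\qquad N(t)^2=\sum_j|F_j(t)|^2 .
\]
We have $F_j'=\lambda_j\Gamma_jF_j$ with bounded companion matrices $\Gamma_j$. For $j\ge J$, their spectra lie in a fixed compact subset of $\{\re\mu<0\}$. Cauchy's formula for the matrix exponential therefore gives $\vartheta\in(0,\pi/2)$ such that
\begin{equation}\label{decay}
|F_j(t+\zeta)|\le Ce^{C|\zeta|-c\lambda_j\re\zeta}|F_j(t)|\qquad(j\ge1,\ |\arg\zeta|\le\vartheta).
\end{equation}
The factor $e^{C|\zeta|}$ takes care of the finitely many $j<J$. In particular, $\phi_+$ is holomorphic in a sector, with values in $H$.

We start with the parabolic part. The proof follows the scheme of \cite{PW,AEWZ}; see \cite{CL} for systems.

\begin{proposition}\label{par}
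If $\cO\subset(0,t_1)\times(0,1)$ has positive measure, then $N(t_1)\le C\|\phi_+\|_{L^2(\cO)}$ for all $\phi_+\in\cP$.
\end{proposition}

\begin{proof}
By density we may assume that the series is finite. Put $X=\|\phi_+\|_{L^2(\cO)}$.

\textbf{Step 1: An interpolation inequality.} Let $\rho,\tau\in(0,1]$ and $s\ge0$. Suppose that the part of $\cO$ with $s<t<s+\tau$ has measure at least $\rho\tau$. We claim that
\begin{equation}\label{interp}
N(s+\tau)\le e^{C/\tau}X^\theta N(s)^{1-\theta},
\end{equation}
where $C$ and $\theta\in(0,1)$ depend on $\rho$ but not on $s$ or $\tau$.

Let $I=[s+\rho\tau/2,s+\tau]$ and $\omega=\{x:|\cO_x\cap I|\ge\rho\tau/4\}$. By Fubini's theorem, $|\omega|\ge\rho/4$. For $x\in\omega$, apply Lemma~\ref{two} to $\zeta\mapsto\phi_+(s+\tau\zeta,x)$ in $\{0<|\zeta|<2,\ |\arg\zeta|<\vartheta\}$. Square, integrate over $\omega$, and use H\"older's inequality and \eqref{decay}. This gives
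\begin{equation}\label{slice}
\sup_{t\in I}\|\phi_+(t)\|_{L^2(\omega)}\le C\tau^{-1/2}X^\theta N(s)^{1-\theta}.
\end{equation}
Let $I'=[s+\tau/2,s+\tau]\subset I$ and $h=\min(\tau/2,1/\lambda_j)$, so that $c\tau\le h\lambda_j\le1$. Lemma~\ref{ode}, applied on $[0,1]$ to $t\mapsto f_j(s+\tau/2+ht)$, yields
\[
|F_j(s+\tau)|^2\le C|F_j(s+\tau/2)|^2\le C\lambda_j\tau^{-2n}\int_{I'}|f_j|^2dt .
\]
Sum over $\lambda_j\le\Lambda$ and use Proposition~\ref{spec}. By \eqref{decay}, the other modes contribute at most $Ce^{-c\Lambda\tau}N(s)$ to $N(t)$ for $t\in I'$. Together with \eqref{slice}, this shows that
\[
N(s+\tau)\le C\tau^{-n-1}e^{C\sqrt\Lambda}\big(X^\theta N(s)^{1-\theta}+e^{-c\Lambda\tau}N(s)\big)\qquad(\Lambda\ge0).
\]
We have $C\sqrt\Lambda\le c\Lambda\tau/2+C'/\tau$. With $\eps=e^{-c\Lambda\tau/2}\in(0,1]$, it follows that
\[
N(s+\tau)\le e^{C/\tau}\big(\eps^{-1}X^\theta N(s)^{1-\theta}+\eps N(s)\big).
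\]
By \eqref{decay}, this also holds for $\eps>1$. Minimizing in $\eps$ gives \eqref{interp}, with $\theta/2$ in place of $\theta$.

\textbf{Step 2: Iteration.} Choose a Lebesgue point $t_*\in(0,t_1)$ of $t\mapsto|\{x:(t,x)\in\cO\}|$ at which this function has a value $2\rho>0$. Fix $q\in(1-\theta,1)$ and put $s_l=t_*+\tau_0q^l$. If $\tau_0$ is small, then $s_0<t_1$ and \eqref{interp} applies on every interval $(s_{l+1},s_l)$. By induction,
\[
N(s_0)\le\exp\Big(C\sum_{k<l}(1-\theta)^kq^{-k}\Big)\,X^{1-(1-\theta)^l}N(s_l)^{(1-\theta)^l}.
\]
The series converges and $N(s_l)\le CN(0)$. Letting $l\to\infty$, we obtain $N(t_1)\le CN(s_0)\le CX$.
\end{proof}

The next result says that the undamped parts cannot cancel each other on $\cO$ at high frequency. In case (c) we use an $L^4$ bound, as Burq and Zhu \cite{BZ1} do for one Schr\"odinger equation on the circle.

\begin{proposition}\label{hf}
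Let $\cO$ be admissible. Suppose that, as $\nu\to\infty$, $\phi_\beta^\nu\rightharpoonup0$ in $\cG_\beta$ for each $\beta\in\cB$, and $\sum_\beta\phi_\beta^\nu\to0$ in $L^2(\cO)$. Then $\|\phi_\beta^\nu\|_{\cG_\beta}\to0$ for every $\beta\ne0$. Under \emph{(iii)}, this holds for every $\beta\in\cB$.
\end{proposition}

\begin{proof}
We omit the index $\nu$. Up to errors tending to $0$ in norm, all the series are finite and contain only modes with $\lambda_j\ge\Lambda$, where $\Lambda=\Lambda_\nu\to\infty$. The functions $\phi_\beta$ and $(\partial_t-i\beta L)\phi_\beta$ are bounded in $\mathcal C([0,T];H)$.

In Steps 1--4 we fix $\beta\in\cB\setminus\{0\}$, so (b) or (c) holds. In these steps we may shrink $\cO$. We thus assume that $\cO\subset(0,T)\times I$ with $I=(\delta,1)$, $\delta>0$, and that $\cO=E\times\omega$ in case (b).

\textbf{Step 1: Cross terms.} Let $\beta'\in\cB\setminus\{\beta\}$ and $\chi\in\mathcal C_c^\infty(I)$. Multiplication by $\chi$ preserves $D(L)$, and $\|[L,\chi]u\|\le C\|L^{1/2}u\|$. Therefore
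\[
\frac d{dt}\langle\chi L^{-1}\phi_\beta,\phi_{\beta'}\rangle=i(\beta-\beta')\langle\chi\phi_\beta,\phi_{\beta'}\rangle+O(\Lambda^{-1/2}).
\]
The quantity being differentiated is $O(\Lambda^{-1})$. Hence
\begin{equation}\label{cross}
\iint\eta(t)\chi(x)\,\phi_\beta\overline{\phi_{\beta'}}\,dx\,dt\to0\qquad\text{for all }\eta\in\mathcal C_c^\infty(0,T).
\end{equation}

\textbf{Step 2: Diagonal terms.} For the modes present, Lemma~\ref{wkb} gives $|\lambda_j-\lambda_l|\ge c\sqrt\Lambda\,|j-l|$. Let $\eta\in\mathcal C_c^\infty(\R)$ and $c_j\in\C$. Integrating twice by parts in the terms with $j\ne l$ and using Schur's test, we get
\begin{equation}\label{orth}
\Big|\int\eta\,\Big|\sum_jc_je^{i\beta\lambda_jt}g_j\Big|^2dt-\sum_j|c_j|^2\int\eta|g_j|^2dt\Big|\le\frac{C_\eta}{\Lambda}\sum_j|c_j|^2[g_j]^2 .
\end{equation}
Take $c_j=w_j(x)$ with $x\in I$. By \eqref{asym}, these numbers are uniformly bounded, and $\int\chi w_j^2\ge c\int\chi-o(1)$ for $\chi\ge0$. We deduce
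\begin{gather}
\sup_{x\in I}\int_0^T|\phi_\beta(t,x)|^2dt\le C,\label{trace}\\
\iint\eta\chi\,|\phi_\beta|^2dx\,dt\ge c\iint\eta\chi\,\|\phi_\beta(t)\|^2dx\,dt-o(1).\label{diag}
\end{gather}
Here $\eta\in\mathcal C_c^\infty(0,T)$ and $\chi\in\mathcal C_c^\infty(I)$ are nonnegative, and $c$ does not depend on them.

\textbf{Step 3: Approximation of $\one_\cO$.} We claim that for each $\eps>0$ there is a finite sum $\Theta$ of such nonnegative products $\eta\chi$ with
\begin{equation}\label{approx}
\|\Theta-\one_\cO\|_{L^2(Q)}+\limsup_{\nu\to\infty}\|(\Theta-\one_\cO)\phi_\beta\|_{L^2(Q)}\le\eps .
\end{equation}
In case (b), take $\Theta=\eta\chi$ with $0\le\chi\le1$. By \eqref{trace} and the bound in $\mathcal C([0,T];H)$, the left side is at most $C\|\eta-\one_E\|_{L^2}+C\|\chi-\one_\omega\|_{L^2}$, which can be made small.

In case (c), we can approximate $\one_\cO$ by $\Theta$ in $L^4$. So it suffices to show that, on $(0,T)\times I$, the sequence $\phi_\beta$ is bounded in $L^4$ up to an error tending to $0$ in $L^2$. Put $\tilde k_j=\kappa j+\kappa'=k_j+o(1)$. By \eqref{asym} and \eqref{orth}, replacing $w_j$ by $r_ja^{-1/4}\sin(\tilde k_jy)$ produces such an error. The functions $\tilde g_j=r_je^{i\beta(\lambda_j-\tilde k_j^2)t}g_j$ satisfy $|\tilde g_j^{(l)}(0)|\le C^{l+1}[g_j]$. The remaining term is
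\[
\frac{a^{-1/4}}{2i}\sum_\pm\pm\sum_{l\ge0}\frac{t^l}{l!}\sum_j\tilde g_j^{(l)}(0)\,e^{i\beta\tilde k_j^2t\pm i\tilde k_jy}.
\]
Zygmund's inequality \cite{Zy} states that
\[
\Big\|\sum_jc_je^{i(j^2t'+jy')}\Big\|_{L^4((0,2\pi)^2)}\le C\|c\|_{\ell^2}.
\]
We use it with $t'=\beta\kappa^2t$ and $y'=2\beta\kappa\kappa't\pm\kappa y$. It bounds the $L^4$ norm of the innermost sum by $C^{l+1}$. Summing over $l$ proves the claim.

\textbf{Step 4: Conclusion for $\beta\ne0$.} By \eqref{approx}, both \eqref{cross} and \eqref{diag} hold with $\one_\cO$ in place of $\eta\chi$. Hence
\[
c\iint_\cO\|\phi_\beta(t)\|^2dx\,dt\le\iint_\cO|\phi_\beta|^2dx\,dt+o(1)
=\iint_\cO\phi_\beta\sum_{\beta'\in\cB}\overline{\phi_{\beta'}}\,dx\,dt+o(1)\to0 .
\]
For some $\rho>0$ we have $|\cO_x|\ge\rho$ on a set of positive measure. By Lemma~\ref{ode}, the left side is then at least $c\sum_j[g_j]^2$.

\textbf{Step 5: The case $\beta=0$.} Assume $0\in\cB$ and (iii), and return to the original set $\cO$. By Step 4, $\phi_0\to0$ in $L^2(\cO)$. For $l<n_0$, let $h_l$ solve $q_0(\partial_t)h_l=0$ with $h_l^{(k)}(0)=\delta_{kl}$ for $k<n_0$. Put $u_l=\partial_t^l\phi_0(0)$. Since $q_{0,j}\to q_0$,
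\[
\phi_0=\sum_{l<n_0}h_l(t)u_l(x)+o(1)\quad\text{in }L^2(Q).
\]
For almost every $x$, Lemma~\ref{ode} and (iii) give $\sum_l|u_l(x)|^2\le C\int_{\cO_x}|\sum_lh_l(t)u_l(x)|^2dt$. Integrating in $x$, we find $\|\phi_0\|_{\cG_0}\to0$.
\end{proof}

The elements of $\cG_\beta$ with $\beta\neq0$ are in general not analytic in time. We show that vanishing of the sum on $\cO$ forces them to be analytic. The use of translates of a measurable set is borrowed from the theory of lacunary series.

\begin{proposition}\label{uc}
Let $\cO\subset(\tau,T)\times(0,1)$, with $\tau>0$, be admissible and satisfy \emph{(iii)}. Let $\phi_+\in\cP$ and $\phi_\beta\in\cG_\beta$. If $\phi=\phi_++\sum_\beta\phi_\beta$ vanishes almost everywhere in $\cO$, then $\phi_+$ and all the $\phi_\beta$ are zero.
\end{proposition}

\begin{proof}
Write $\phi=\phi_{\rm an}+\psi$, where $\psi=\sum_{\beta\ne0}\phi_\beta$ belongs to $\cG=\bigoplus_{\beta\ne0}\cG_\beta$. By \eqref{decay} and Lemma~\ref{ode}, $\phi_{\rm an}$ is holomorphic in a sector. Thus
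\begin{equation}\label{cauchy}
\sup_{\tau\le t\le T}\|\partial_t^l\phi_{\rm an}(t)\|\le C^{l+1}l! .
\end{equation}
Let $\Pi_k$ be the projection of $\cG$ on the modes $j\le k$. For each admissible set $\cO'$ there are $C$ and $k$ such that
\begin{equation}\label{weak}
\|u\|_\cG\le C\|u\|_{L^2(\cO')}+C\|\Pi_ku\|_\cG\qquad(u\in\cG).
\end{equation}
Indeed, otherwise there are unit vectors $u^\nu$ with $\|u^\nu\|_{L^2(\cO')}+\|\Pi_\nu u^\nu\|_\cG\to0$. They tend weakly to $0$, which contradicts Proposition~\ref{hf}.

\textbf{Step 1: Smoothness.} We prove by induction that the termwise derivative $\partial_t^l\psi$ belongs to $\cG$ and that $\partial_t^l\phi=0$ almost everywhere in $\cO$. Translations are continuous in $L^1$. So, if $h_\nu\downarrow0$ fast enough, the set
\[
\cO'=\{(t,x)\in\cO:(t+h_\nu,x)\in\cO\text{ for all }\nu\}
\]
has positive measure. In case (b) we can also arrange that $E\cap\bigcap_\nu(E-h_\nu)$ has positive measure. Thus $\cO'$ is admissible.

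Assume the assertion for $l$. On $\cO'$, the difference quotients of $\partial_t^l\psi$ with steps $h_\nu$ equal those of $-\partial_t^l\phi_{\rm an}$. By \eqref{cauchy} and \eqref{weak}, they are bounded in $\cG$. Fatou's lemma gives $\partial_t^{l+1}\psi\in\cG$. It follows that $\partial_t^l\phi(\cdot,x)\in H^1(\tau,T)$ for almost every $x$. The derivative of an $H^1$ function vanishes almost everywhere on its zero set, and this completes the induction.

\textbf{Step 2: Analyticity.} Apply \eqref{weak} on $\cO$ to $\partial_t^l\psi$. We have $\partial_t^l\psi=-\partial_t^l\phi_{\rm an}$ on $\cO$, and $\partial_t$ is bounded on the finite-dimensional space $\ran\Pi_k$. Hence $\|\partial_t^l\psi\|_\cG\le C^{l+1}l!$. So $\phi:(0,\infty)\to H$ is real analytic.

If $\sum r^l\|u_l\|<\infty$, then $\sum r^l|u_l(x)|<\infty$ almost everywhere. Applying this to countably many Taylor expansions, we see that $\phi(\cdot,x)$ is real analytic for almost every $x$. Therefore $\phi=0$ in $(0,\infty)\times\omega'$, where $\omega'=\{x:|\cO_x|>0\}$.

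\textbf{Step 3: Conclusion.} If $\det\D=0$, then $\omega'$ has full measure by (iii), and $\phi=0$.

Suppose that $\det\D\ne0$. For large $\re\mu$, the Laplace transform of $\phi$ is $\hat\phi(\mu)=\sum_jR_j(\mu)w_j$, where the $R_j$ are rational and vanish at infinity. On any fixed disc and for large $j$, the matrices $(\mu-\lambda_j\Gamma_j)^{-1}$ are holomorphic and uniformly bounded. Since $0\notin\cB$, so are the resolvents of the companion matrices of the $q_{\beta,j}$ at $\mu-i\beta\lambda_j$. Thus a tail of the series is holomorphic on the disc.

Consequently $\hat\phi$ extends meromorphically to $\C$, and the coefficients of its principal parts are finite combinations of the $w_j$. They vanish on $\omega'$, so they are zero by Proposition~\ref{spec}. No $R_j$ has a pole, hence $R_j=0$, and again $\phi=0$.

Finally, the polynomials $p_j$ and $q_{\beta,j}(\cdot-i\beta\lambda_j)$ are pairwise coprime. So $\phi=0$ implies that each part of $\phi$ is zero.
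\end{proof}

We can now prove the central estimate.

\begin{proposition}\label{key}
Let $\cO$ be admissible and satisfy \emph{(iii)}. There are $t_2\in(0,T)$ and $C$ such that
\[
N(t_2)+\sum_{\beta\in\cB}\|\phi_\beta\|_{\cG_\beta}\le C\Big\|\phi_++\sum_{\beta\in\cB}\phi_\beta\Big\|_{L^2(\cO)}
\qquad(\phi_+\in\cP,\ \phi_\beta\in\cG_\beta).
\]
\end{proposition}

\begin{proof}
Let $t_0$ be the largest time such that $\cO\cap\{t<t_0\}$ is a null set. Choose $t_0<t_1<t_2<T$, with $t_2-t_0$ so small that $\cO'=\cO\cap\{t>t_2\}$ is still admissible and satisfies (iii).

Suppose that the estimate fails. Then there is a sequence $(\phi_+^\nu,\phi_\beta^\nu)$ for which the left side equals $1$ and the norm on the right tends to $0$. In particular $\phi_+^\nu$ is bounded in $L^2(\cO)$. Proposition~\ref{par}, applied to $\cO\cap\{t<t_1\}$, shows that $N^\nu(t_1)$ is bounded. Along a subsequence, $\phi_+^\nu(t_1+\cdot)$ converges weakly in $\cP$, and $\phi_\beta^\nu$ converges weakly in $\cG_\beta$. The limits define a function on $t\ge t_1$ that vanishes on $\cO'$. By Proposition~\ref{uc}, with the time origin moved to $t_1$, all the limits are zero.

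Weak convergence and \eqref{decay} now give $N^\nu(t_2)\to0$. Hence $\phi_+^\nu\to0$ in $L^2(\cO')$, and so $\sum_\beta\phi_\beta^\nu\to0$ in $L^2(\cO')$. Proposition~\ref{hf} gives $\|\phi_\beta^\nu\|_{\cG_\beta}\to0$ for every $\beta$. This contradicts the normalization.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

For $z_0\in H^n$, let $z(t)=S(t)^*z_0=\sum_jz_j(t)w_j$, so that $z_j'=M_j^*z_j$. Put $\widetilde\cO=\{(T-t,x):(t,x)\in\cO\}$. This reflection preserves admissibility and (iii). Solutions of \eqref{syst} satisfy
\begin{equation}\label{dual}
\langle Y(T),z_0\rangle=\langle Y_0,z(T)\rangle+\iint_{\widetilde\cO}\langle v(T-t,x),B^*z(t,x)\rangle\,dx\,dt .
\end{equation}
We shall use that the $r$-th singular value of a matrix $\cK$ of rank at least $r\ge1$ equals $\|\wedge^r\cK\|/\|\wedge^{r-1}\cK\|$. Here $\wedge^r\cK$ is the matrix of its minors of order $r$.

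\begin{proof}[Proof of Theorem~\ref{data}]
Suppose that $Y(T)=0$, and write $v\one_\cO=\sum_jv_j(t)w_j$. Then
\[
Y_{0,j}=-\int_0^Te^{-tM_j}Bv_j(t)\,dt,
\]
which lies in $\ran\cK_j$ by the Cayley--Hamilton theorem. The matrices $A_{\beta,j}$ are bounded. So $e^{-tA_{\beta,j}}=\sum_{l<n}c_{l,j}(t)A_{\beta,j}^l$, with coefficients bounded uniformly in $j$ and in $t\in[0,T]$. By \eqref{split}, $P_{\beta,j}Y_{0,j}=\cK_{\beta,j}\xi_j$ for some $\xi_j$ with $|\xi_j|\le C\|v_j\|_{L^2(0,T)}$. Since $|\cK_{\beta,j}^\dagger\cK_{\beta,j}\xi_j|\le|\xi_j|$, condition \eqref{cond} follows.

Conversely, assume \eqref{cond}. By \eqref{dual} and the Riesz representation theorem, it is enough to prove
\begin{equation}\label{goal}
|\langle Y_0,z(T)\rangle|\le C(Y_0)\,X\quad\text{for all }z_0,\qquad\text{where }X=\|B^*z\|_{L^2(\widetilde\cO)}.
\end{equation}
Set
\[
f_j(t)=B^*P_{+,j}^*z_j(t),\qquad g_{\beta,j}(t)=B^*P_{\beta,j}^*e^{tA_{\beta,j}^*}z_j(0).
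\]
By \eqref{split}, $B^*z_j=f_j+\sum_\beta e^{i\beta\lambda_jt}g_{\beta,j}$, where the sum is absent for $j<J$. We have $p_j(\partial_t)f_j=0$ and $q_{\beta,j}(\partial_t)g_{\beta,j}=0$. Since the projections are bounded and $\|M_j\|\le C\lambda_j$, this decomposes each of the $m$ components of $B^*z$ into elements of $\cP$ and of the $\cG_\beta$. Applying Proposition~\ref{key} to each component gives
\begin{equation}\label{obs}
\sum_j|F_j(t_2)|^2+\sum_{\beta,j}[g_{\beta,j}]^2\le CX^2 .
\end{equation}
The blocks of the vector $\cK_j^*P_{+,j}^*z_j(T)$ are the $f_j^{(l)}(T)$, $l<n$. Those of $\cK_{\beta,j}^*z_j(T)$ are the $e^{i\beta\lambda_jT}g_{\beta,j}^{(l)}(T)$, $l<n$. By \eqref{decay} and Lemma~\ref{ode},
\begin{equation}\label{blocks}
|\cK_j^*P_{+,j}^*z_j(T)|\le C\lambda_j^ne^{-c\lambda_j(T-t_2)}|F_j(t_2)|,\qquad
|\cK_{\beta,j}^*z_j(T)|\le C[g_{\beta,j}].
\end{equation}

Next, $\|\cK_j^\dagger\|\le C\lambda_j^{n^2}$. This is clear if $B=0$. Otherwise let $r\ge1$ be the maximal rank of $[A-\lambda\D|B]$ as $\lambda$ varies. Some minor of order $r$ is a nonzero polynomial in $\lambda$. For large $j$, therefore, $\cK_j$ has rank $r$ and $\|\wedge^r\cK_j\|\ge c$. The bound follows from the formula for the $r$-th singular value.

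By \eqref{cond} and \eqref{split}, $Y_{0,j}\in\ran\cK_j$ and $P_{\beta,j}Y_{0,j}\in\ran\cK_{\beta,j}$. Hence
\[
\langle Y_0,z(T)\rangle=\sum_{j\ge1}\big\langle\cK_j^\dagger Y_{0,j},\cK_j^*P_{+,j}^*z_j(T)\big\rangle
+\sum_{\beta}\sum_{j\ge J}\big\langle\cK_{\beta,j}^\dagger P_{\beta,j}Y_{0,j},\cK_{\beta,j}^*z_j(T)\big\rangle .
\]
In the first sum, the exponential in \eqref{blocks} absorbs the powers of $\lambda_j$. The Cauchy--Schwarz inequality, \eqref{cond} and \eqref{obs} now give \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{loss}]
Let $s_\beta(\eps)$ be the $n_\beta$-th singular value of $\cK_\beta(\eps)$. By (i) and \eqref{split}, $\ran\cK_{\beta,j}=\ran P_{\beta,j}$. So $s_\beta(1/\lambda_j)>0$, and $\|\cK_{\beta,j}^\dagger P_{\beta,j}\|$ is comparable to $1/s_\beta(1/\lambda_j)$.

The holomorphic functions $\wedge^{n_\beta}\cK_\beta$ and $\wedge^{n_\beta-1}\cK_\beta$ do not vanish identically. Let $\sigma_\beta$ be the order of vanishing at $0$ of the first, minus that of the second. Then $s_\beta(\eps)$ is comparable to $|\eps|^{\sigma_\beta}$ for small $\eps\ne0$. As $s_\beta$ is continuous, $\sigma_\beta\ge0$, with equality if and only if $s_\beta(0)>0$. By \eqref{A0}, this is the rank condition in (ii).

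By Theorem~\ref{data}, all data in $D(L^s)^n$ are null controllable if and only if, for each $\beta$, the block diagonal operator $(\lambda_j^{-s}\cK_{\beta,j}^\dagger P_{\beta,j})_j$ maps $\ell^2$ into $\ell^2$. This means that $\lambda_j^{\sigma_\beta-s}$ is bounded. We take $\sigma=\max_\beta\sigma_\beta$, and $\sigma=0$ if $\cB$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Under (iii), Theorem~\ref{data} and Corollary~\ref{loss} show that null controllability is equivalent to (i) and (ii). It remains to prove that (iii) is necessary.

If \eqref{syst} is null controllable, then \eqref{dual} and the uniform boundedness principle give
\begin{equation}\label{obsineq}
\|z(T)\|\le C\|B^*z\|_{L^2(\widetilde\cO)}\qquad(z_0\in H^n).
\end{equation}
Suppose that (iii) fails. Then there is $\xi\ne0$ with $\D^*\xi=0$, and for each $\eps>0$ the set $\{x:|\cO_x|<\eps\}$ has positive measure. Take an orthonormal sequence $(u^\nu)$ in $H$ supported in this set, and let $z_0=\xi u^\nu$. Since $P_{0,j}^*\xi\to\xi$, \eqref{split} shows that $e^{tM_j^*}\xi$ tends to $h(t)=e^{tA_0(0)^*}\xi$ uniformly on $[0,T]$. As $u^\nu\rightharpoonup0$, it follows that $z(t)=h(t)u^\nu+o(1)$ in $\mathcal C([0,T];H^n)$. Now \eqref{obsineq} yields $|h(T)|\le C\sqrt\eps$, with $C$ independent of $\eps$. This is impossible, because $h(T)\ne0$.
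\end{proof}

\section{A counterexample and systems in higher dimension}\label{sec:last}

We first show that Theorem~\ref{main} fails without admissibility. Small changes of $a$ can place long blocks of eigenvalues nearly in arithmetic progression, and the corresponding wave packets do not disperse.

\begin{proposition}\label{counter}
Let $n=m=1$, $\D=i$, $A=0$ and $B=1$, so that \emph{(i)--(iii)} hold. For all $T,\eps_0>0$ there are a coefficient $a$ satisfying \eqref{Ha} with $K=3/4$, and a measurable set $\cO$ with $|Q\setminus\cO|<\eps_0$, such that \eqref{syst} is not null controllable.
\end{proposition}

\begin{proof}
Let $\mathcal U$ be the set of real $\gamma\in\mathcal C^1([0,1])$ with $\gamma=0$ on $[0,1/2]$ and $\|\gamma'\|_\infty<1/4$. It is an open ball in a Banach space, and $a=\sqrt x\,e^\gamma$ satisfies \eqref{Ha} with $K=3/4$. Let $\mathcal U_\eps$ consist of those $\gamma$ for which there are a unit vector $u_0\in H$ and a set $\mathcal N\subset Q$ with
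\[
|\mathcal N|<\eps,\qquad\|e^{itL}u_0\|_{L^2(Q\setminus\mathcal N)}<\eps .
\]
Uniform convergence of $\gamma$ implies norm resolvent convergence of $L$, hence strong convergence of $e^{itL}$. So $\mathcal U_\eps$ is open.

We prove below that it is dense. Baire's theorem then gives $\gamma\in\bigcap_{\nu\ge1}\mathcal U_{2^{-\nu}\eps_0}$. If $\widetilde\cO$ is the complement of the union of the corresponding sets $\mathcal N$, then \eqref{obsineq} fails, and the proposition follows.

\textbf{Step 1: Moving a block of eigenvalues.} It suffices to approximate a smooth $\gamma\in\mathcal U$. The Liouville transformation $s=\int_0^xa^{-1/2}$, $u\mapsto a^{1/4}u$, turns $L$ into a bounded perturbation of the Friedrichs realization of the Bessel operator $-\partial_s^2-\frac5{36}s^{-2}$ on a bounded interval. So (c) holds.

Fix an integer $\ell\ge1$, let $j_0\to\infty$, and put $k=\kappa j_0+\kappa'$. In this step, constants may depend on $\ell$. For $0\le l<\ell$, the numbers
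\[
d_l=k^2+2\kappa kl-\lambda_{j_0+l}
\]
are bounded. Choose fixed functions $\chi_l\in\mathcal C_c^\infty(0,y(1/2))$ with $\int\chi_le^{2i\kappa l'y}dy=\delta_{ll'}$ for $0\le l,l'<\ell$. Set
\[
h=\re\Big(e^{-2iky}\sum_{l<\ell}4r_{j_0+l}^{-2}\,d_l\,\chi_l(y)\Big),\qquad\tilde a=a(1+k^{-2}h).
\]
Then $h$ is bounded and $\|k^{-2}h\|_{\mathcal C^1}=O(1/k)$. So $\tilde a$ corresponds to some $\tilde\gamma\in\mathcal U$, and $\tilde\gamma\to\gamma$.

Let $j=j_0+l$, and let $(\tilde\lambda_j,\tilde w_j)$ be the $j$-th eigenpair for $\tilde a$. The min-max principle gives $\tilde\lambda_j=\lambda_j+O(1)$. Subtracting the two eigenvalue equations in weak form, we find, for all $p\ge1$,
\begin{equation}\label{pert}
(\tilde\lambda_j-\lambda_p)\langle\tilde w_j,w_p\rangle=k^{-2}\int_0^1ah\,\tilde w_j'w_p'\,dx=:k_pe_p .
\end{equation}
The functions $\sqrt a\,w_p'/k_p$ are orthonormal, so $\sum_pe_p^2\le Ck^{-2}$. For $p\ne j$, the gap gives $|\tilde\lambda_j-\lambda_p|\ge c(k_p+k)$, and hence also $\lambda_p/|\tilde\lambda_j-\lambda_p|\le Ck$. With a suitable sign of $\tilde w_j$, it follows that
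\[
\|\tilde w_j-w_j\|=O(1/k),\qquad\|\sqrt a\,(\tilde w_j-w_j)'\|=O(1).
\]
Now take $p=j$ in \eqref{pert}. By \eqref{asym} and the Riemann--Lebesgue lemma,
\[
\tilde\lambda_j-\lambda_j=r_j^2\int h\cos^2\big((k+\kappa l)y\big)\,dy+o(1)=d_l+o(1).
\]
Thus $\tilde\lambda_{j_0+l}=k^2+2\kappa kl+o(1)$.

\textbf{Step 2: A wave packet.} Let $u_0=\ell^{-1/2}\sum_{l<\ell}r_{j_0+l}^{-1}\tilde w_{j_0+l}$. Its norm is bounded below independently of $\ell$ and $j_0$. On $(0,T)\times(\delta,1)$, its evolution for the coefficient $\tilde a$ equals, up to $o(1)$ in $L^2$,
\[
\ell^{-1/2}a^{-1/4}\sum_{l<\ell}e^{i(k^2+2\kappa kl)t}\sin\big((k+\kappa l)y\big).
\]
Summing the geometric series, we bound the modulus of this function by
\[
\ell^{-1/2}a^{-1/4}\sum_\pm|\sin(\kappa kt\pm\kappa y/2)|^{-1}.
\]
Let $\mathcal N$ be the subset of $Q$ where $x\le\delta$ or one of these two sines has modulus less than $\delta$. Then $|\mathcal N|\le C\delta$, with $C$ independent of $\ell$ and of $k\ge1$. Outside $\mathcal N$ the bound is at most $C_\delta\ell^{-1/2}$. Choose $\delta$ small, then $\ell$ large. After normalizing $u_0$, we get $\tilde\gamma\in\mathcal U_\eps$ for all large $j_0$.
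\end{proof}

Our last result extends the Kalman criterion of \cite{LZ,CL}, with $L^2$ controls, beyond parabolic systems. Let $\Omega\subset\R^d$ be a smooth bounded connected open set, and let $L=-\M$ be the positive Dirichlet Laplacian. A set $\cO\subset(0,T)\times\Omega$ of positive measure is now called admissible if (a) or the following condition holds.
\begin{enumerate}
\item[(b$'$)] $\cO$ contains a product $E\times\omega$ with $|E|>0$, and there is $\chi\in\mathcal C^\infty(\overline\Omega)$ with $0\le\chi\le\one_\omega$ in $\Omega$ such that
\begin{equation}\label{res}
\|u\|\le C\lambda^{-1/2}\|(L-\lambda)u\|+C\|\chi u\|\qquad(u\in D(L),\ \lambda\ge1).
\end{equation}
\end{enumerate}
Estimate \eqref{res} holds if the wave equation is exactly observable from $\{\chi=1\}$ \cite{Mi}, for instance under the geometric control condition of \cite{BLR}. For one Schr\"odinger equation, the passage from resolvent estimates to measurable time sets is due to Burq and Zhu \cite{BZ2}.

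\begin{theorem}
Assume \eqref{HD}. With this notion of admissibility, Theorems~\ref{main} and~\ref{data} and Corollary~\ref{loss} hold for the Dirichlet Laplacian on $\Omega$, with eigenvalues repeated according to multiplicity.
\end{theorem}

\begin{proof}
Normalize the measure so that $|\Omega|=1$. In Sections~\ref{sec:aux} and~\ref{sec:proof}, the particular form of $L$ was used only through Proposition~\ref{spec} and in Steps 1--4 of Proposition~\ref{hf}.

For the Laplacian, Proposition~\ref{spec} is proved in \cite{AEWZ} for subsets of a ball $B_R$ with $B_{4R}\subset\Omega$. The general case follows: any set of measure at least $\rho$ meets one member of a fixed finite family of such balls in a set of measure at least $c(\rho)$.

It remains to replace Steps 1--4 under (b$'$). Step 1 gives \eqref{cross} with the weight $\chi^2$, because $\chi^2$ preserves $D(L)$ and $[L,\chi^2]$ has order one. Let $\eta\in\mathcal C_c^\infty(0,T)$ be real, and put $U=\eta\phi_\beta$ and $G=(\partial_t-i\beta L)U$. The sequence $G$ is bounded in $L^2(\R;L^2(\Omega))$, and the Fourier transforms in time satisfy $i(\tau-\beta L)\hat U=\hat G$. If $\tau/\beta\le\Lambda/2$, then $\|\hat U(\tau)\|\le C\Lambda^{-1}\|\hat G(\tau)\|$. Otherwise we use \eqref{res} with $\lambda=\tau/\beta$. Plancherel's theorem gives
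\[
\int\eta^2\|\phi_\beta\|^2dt\le C\int\eta^2\|\chi\phi_\beta\|^2dt+o(1),
\]
with $C$ independent of $\eta$. All the $\phi_{\beta'}$ are bounded in $\mathcal C([0,T];L^2(\Omega))$. By approximation in $L^1(0,T)$, we may therefore replace the time weights, here and in \eqref{cross}, by $\one_E$. Hence
\[
\int_E\|\phi_\beta\|^2dt\le C\,\Big|\int_E\Big\langle\chi^2\phi_\beta,\sum_{\beta'\in\cB}\phi_{\beta'}\Big\rangle dt\Big|+o(1)\to0 .
\]
Lemma~\ref{ode} gives $\|\phi_\beta\|_{\cG_\beta}\to0$, as required.
\end{proof}

\end{document}
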